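# WHEN CAN THE SAME OBJECTIVE COME FROM THE SAME DATA?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given $m$ decompositions of one objective into convex child losses, is there a single pool of convex losses of which all are partitions? In one dimension there always is. In higher dimensions the guarantee depends on the children's relative condition number, and we find the thresholds. For quadratics, the sharp dimension-free threshold is $(\sqrt m+1)/(\sqrt m-1)$, with no restriction on child counts or masses. For arbitrarily many quadratic decompositions in dimension $d$, it is $1+(4+o(1))/\sqrt{\pi d}$. For general smooth losses it is exactly $m/(m-1)$, already in the plane. The planar proof realizes every pointed polyhedral cone as a face of the cone of convex functions. The quadratic obstruction also appears in averaged updates. Two local steps can always be imitated by a common pool, whereas four noisy horizons can exclude every pool at any condition number above the threshold.

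## 1 INTRODUCTION

A local update runs several gradient steps on each child loss and averages the endpoints. Anonymous (2026) studies which information determines this map. Each lower bound there requires two decompositions of an objective to be realized as the rows and columns of one array of convex losses. One construction gives atom $(i,j)$ the Hessian $H_i+H'_j-\bar H$. For child spectra in $[a,b]$, this is positive definite when $b<2a$. The other constructions exploit scalar curvatures, shared eigenspaces or identical Hessian lists.

We ask when such an array exists at all. Consider two equal-mass decompositions of $2\|w\|^2$, with Hessians

$$\begin{pmatrix}7&0\\0&1\end{pmatrix},\ \begin{pmatrix}1&0\\0&7\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}4&3\\3&4\end{pmatrix},\ \begin{pmatrix}4&-3\\-3&4\end{pmatrix}.\tag{1}$$

No collection of convex losses can be split in both ways. Sharing data is therefore a stronger constraint than sharing an objective, even when we may invent the data.

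We make three contributions:

1. Sharp thresholds for quadratic children: an exact dimension-free value, attained by an explicit pool, and the leading constant as the dimension grows (Theorems 1 and 2).
2. The exact threshold for smooth children, for every number of decompositions, every child count and every dimension (Theorem 3).
3. A noise-tolerant test on four averaged update maps that detects the obstruction down to the quadratic threshold (Theorem 4).

**Relation to closest work.** For quadratics, the matrices $p_k\bar H^{-1/2}H_k\bar H^{-1/2}$ form a quantum measurement, and a common pool is a joint measurement. Through this correspondence, three special cases are known:

- For two equal-mass children with $\bar H=\frac{a+b}2I$, Theorem 1 is the $1/\sqrt m$ bound of Bluhm & Nechita (2018), which builds on Passer et al. (2018). Its extremal example appears in Kunjwal et al. (2014).
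- In the same case, Theorem 2 follows from the matrix cube theorem (Ben-Tal & Nemirovski, 2002; Helton et al., 2019; Bluhm & Nechita, 2022).
- For $m=2$ and scalar $\bar H$, the threshold follows from the Jordan product criterion (Heinosaari, 2013) and Strang (1962).

Our existence results allow arbitrary child counts, masses and $\bar H$, with no loss in the constant. In comparison, the general many-outcome guarantees collected by Bluhm et al. (2025, Proposition 2.5) concern added white noise and decay as $1/m$ in high dimension. Joint measurements built from sums of squares also appear in Designolle et al. (2019).

Beyond quadratics, the existence half of Theorem 3 applies the noise-content construction of Filippov et al. (2017). Maximal incompatibility is known for abstract state spaces such as squares and products of simplices (Busch et al., 2013; Jenčová, 2018). Non-uniqueness of planar convex decompositions is also classical: a regular hexagon is a Minkowski sum of two triangles and of three segments. Our new step shows that convex functions of two variables attain the abstract worst case. It uses the balancing condition for piecewise linear functions, reviewed by Brandenburg et al. (2025).

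## 2 Same objective, different decompositions

A *family* consists of $m\ge2$ finite decompositions of one objective on $\mathbb R^d$:

$$\bar F=\sum_kp^s_kF^s_k,\qquad p^s_k>0,\qquad\sum_kp^s_k=1,\qquad s=1,\dots,m.$$

A *common pool* is a finite weighted list of convex losses, called atoms, with $m$ partitions. Block $k$ of partition $s$ must have mass $p_k^s$ and mean loss $F_k^s$. We write $\omega=(\omega_1,\dots,\omega_m)$ for a choice of one child from each decomposition, and $\pi_\omega=\prod_sp^s_{\omega_s}$. Quadratic children have Hessians $H^s_k$, with mean $\bar H$.

**Lemma 1 (Pools are arrays).** *A common pool exists if and only if there are convex functions $u_\omega$ satisfying, up to affine functions,*

$$\sum_{\omega:\,\omega_s=k}u_\omega=p^s_kF^s_k\qquad\text{for all }s,k.\tag{2}$$

*For quadratic children, this is equivalent to the existence of matrices $U_\omega\succeq0$ with $\sum_{\omega:\,\omega_s=k}U_\omega=p_k^sH_k^s$. The atomic masses can be taken to be $\pi_\omega$.*

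Thus equal-mass children never require unequal atomic weights. In one dimension, the choice $u_\omega''=\pi_\omega\bar F''\prod_s[(F^s_{\omega_s})''/\bar F'']$ solves (2) for all $C^2$ children of positive curvature.

Existence of a pool does not depend on a choice of norm, so we use relative conditioning (Lu et al., 2018). A family of $C^2$ children is *$\kappa$-conditioned* if some $C^2$ function $\Phi$ satisfies

$$0\prec\nabla^2\Phi\preceq\nabla^2F^s_k\preceq\kappa\nabla^2\Phi\qquad\text{everywhere, for all }s,k.$$

Hessian spectra in $[a,b]$ give $\kappa=b/a$. For quadratic children the two notions coincide after a linear change of variables. The *threshold* of a class is the supremum of $\kappa$ such that all its $\kappa$-conditioned families have a common pool.

Table 1: Thresholds for a common pool. Child counts are unrestricted unless stated.

| Class | Threshold | Value at $m=2$ |
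|---|---|---|
| $d=1$ | $\infty$ | $\infty$ |
| Quadratic, $d\ge2^{m-1}$ | $(\sqrt m+1)/(\sqrt m-1)$ | $3+2\sqrt2$ |
| Quadratic, dimension $d$, all $m$ | $1+(4+o(1))/\sqrt{\pi d}$ | n/a |
| Smooth, $d\ge2$, at most $K$ children | $1+\frac{K}{(m-1)(K-1)}$ | $2+\frac1{K-1}$ |
| Smooth, $d\ge2$ | $m/(m-1)$ | $2$ |

## 3 When quadratic children share a pool

The additive array can be improved by adding products of centered Hessians. These products disappear from every child average.

**Theorem 1 (Best atomic curvature).** *Let a quadratic family have spectra in $[a,b]$, with $0<a<b$, $c=(a+b)/2$ and $\Delta=b-a$. Put $Z_s=H^s_{\omega_s}-\bar H$. The family is realized by quadratic atoms of masses $\pi_\omega$ and Hessians*

$$A_\omega=\bar H+\sum_sZ_s+\frac1{\sqrt m\,\Delta}\sum_{s\ne t}Z_sZ_t\ \succeq\ \mu I,\qquad\mu=c-\frac{\sqrt m\,\Delta}2,\tag{3}$$

*where the last sum is over ordered pairs. For $d\ge2^{m-1}$, no larger curvature floor can be guaranteed, even with two equal-mass children per decomposition and nonquadratic atoms. In these dimensions the quadratic threshold is*

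$$\kappa_m=\frac{\sqrt m+1}{\sqrt m-1}.$$

The atomic eigenvalues are also at most $b+(m-1)(1+\sqrt m)\Delta$. For $m=2$, this extends the child-count-independent realization of Anonymous (2026, Corollary 4) from $b<2a$ to $b<(3+2\sqrt2)a$. When $\mu>0$, each atom is a sum of $d$ squared residuals plus a constant, so the pool is a least-squares dataset.

Sharpness follows from an incompatibility witness of standard form (Bluhm et al., 2025, Section 2.3).

**Lemma 2 (A necessary inequality).** *Suppose symmetric matrices $X_s$ satisfy $\sum_s|v^\top X_sv|\le\Lambda\|v\|^2$ for all $v$. Every quadratic family with a common pool obeys*

$$\sum_s\sum_kp^s_k\,|\operatorname{tr}(X_sH^s_k)|\le\Lambda\operatorname{tr}\bar H.\tag{4}$$

For example (1), take $X_1=\operatorname{diag}(1,-1)$, $X_2=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $\Lambda=\sqrt2$. Inequality (4) would require $12\le8\sqrt2$, which is false. Appendix A proves both lemmas and the theorem.

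### 3.1 Arbitrarily many decompositions

Although $\kappa_m\to1$, the extremal examples grow in dimension. In a fixed dimension, one condition number suffices for every $m$.

**Theorem 2 (Dimension threshold).** *For quadratic families in $\mathbb R^d$, with no restriction on $m$, child counts or masses, the threshold is*

$$1+\frac{4+o(1)}{\sqrt{\pi d}}\qquad(d\to\infty).$$

The proof assigns Gaussian feature vectors to children at random, with probabilities depending on the vector. One feature distribution serves all decompositions. Appendix B obtains the constant from an inequality for maxima of Gaussian quadratic forms.

## 4 What changes beyond quadratics

Formula (3) can be evaluated at each input, but the resulting matrix field need not be a Hessian. This obstruction changes the order of the threshold's distance from one, from $m^{-1/2}$ to $m^{-1}$. It also removes the protection of low dimension.

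**Theorem 3 (Smooth threshold).** *Fix $d,m,K\ge2$. Every $\kappa$-conditioned family of $m$ decompositions on $\mathbb R^d$, with at most $K$ children each, has a common pool if and only if*

$$\kappa\le1+\frac K{(m-1)(K-1)}.\tag{5}$$

*Above this value there are counterexamples with equal masses and $C^\infty$, strongly convex children with bounded Hessians.*

For two decompositions with unrestricted child counts, the constant $2$ of the additive construction is therefore optimal for smooth losses. The counterexamples come from a general encoding.

**Proposition 1 (Planar encoding of cones).** *For every pointed polyhedral cone $\mathcal C$, there is a linear map $v\mapsto f_v$ from $\mathcal C$ to convex piecewise linear functions on $\mathbb R^2$ that vanish near the origin. The map is injective modulo affine functions. If $u$ and $f_v-u$ are convex, then $u=f_{v'}+\text{affine}$ for some $v'\in\mathcal C$.*

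The last property confines every possible atom to $\mathcal C$. A linear inequality valid on $\mathcal C$ then constrains all convex pools.

These examples have large Euclidean condition numbers. The separation from quadratics nevertheless persists under Euclidean bounds.

**Proposition 2 (Euclidean conditioning).** *For $d\ge2$ and $\kappa>3$, some quadratic objective has two decompositions, each into two equal-mass $C^\infty$ children, with all Hessian spectra in an interval $[a,\kappa a]$ and no common pool.*

By Theorem 3, the constant $3$ is exact. For $m=K=2$, the one-dimensional, quadratic and smooth thresholds give $(\kappa-1)/(\kappa+1)=1$, $1/\sqrt2$ and $1/2$. These are the compatibility constants of classical, quantum and general probabilistic theories (Busch et al., 2013). Appendix C contains the proofs.

## 5 When early horizons expose different data

An observer may see only the averaged maps

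$$P^s_E=\sum_kp^s_k(\mathrm{id}-\eta\nabla F^s_k)^{\circ E}.$$

For quadratics these are affine, with slopes $S_E^s=\sum_kp^s_k(I-\eta H^s_k)^E$ (Charles & Konečný, 2021). Different children can produce the same maps. To exclude shared data, the observer must therefore exclude every family consistent with the observations.

**Theorem 4 (Two horizons cannot detect the obstruction; four can).** *Fix $m\ge2$ and $\eta\ne0$.*

*(i) For every strictly convex quadratic family, some $m$ partitions of one strictly convex quadratic pool have the same maps $P^s_1,P^s_2$ at all inputs and step sizes.*

*(ii) For every $\kappa>\kappa_m$, there are $\varepsilon>0$ and a two-child quadratic family in dimension $2^{m-1}$, with spectra in some $[a,\kappa a]$, having the following property. No quadratic family with a common pool has all slopes $S_1^s,\dots,S_4^s$ within $\varepsilon$ of those of this family. The competing child counts, masses and spectra are unrestricted.*

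By Theorem 1, part (ii) fails for $\kappa\le\kappa_m$. The slopes can be read from endpoints at $d+1$ affinely independent inputs. Part (i) shows that the gradient–Hessian pairing, which determines the two-step gap, cannot by itself reveal the obstruction. Its imitating children may have much larger curvature than the originals. Appendix D proves both parts.

## 6 Discussion and conclusion

Below the stated thresholds, any example built from decompositions of one objective is automatically an example about repartitioning one dataset. Above them, shared data impose further inequalities, and in the quadratic case averaged updates can violate those inequalities.

Three questions remain unresolved here: the exact quadratic threshold for fixed $2\le d<2^{m-1}$, the smooth threshold under Euclidean conditioning beyond $m=K=2$, and whether three horizons suffice in Theorem 4(ii). Our pools may use arbitrary convex atoms; prescribing a loss model can add obstructions.

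## AI USE STATEMENT

An AI system developed and wrote these results. The proofs have not been machine-checked, and no claim relies on numerical experiments.

## A Arrays and the dimension-free threshold

**Proof of Lemma 1.** Given a pool, let $u_\omega$ be the weighted sum of the atoms lying in block $\omega_s$ of partition $s$ for every $s$. Then (2) holds exactly.

Conversely, suppose the right side of (2) exceeds the left by an affine function $\lambda_k^s$. The sum $\lambda=\sum_k\lambda_k^s=\bar F-\sum_\omega u_\omega$ does not depend on $s$. Adding

$$\pi_\omega\Big(\sum_s\lambda^s_{\omega_s}/p^s_{\omega_s}-(m-1)\lambda\Big)$$

to $u_\omega$ makes (2) exact. Use atoms $u_\omega/\pi_\omega$ of mass $\pi_\omega$, partitioned by $\omega_s$.

For quadratic children, convolve (2) with a smooth compactly supported probability density and take Hessians at zero to obtain $U_\omega$. For the reverse direction, set $u_\omega(w)=w^\top U_\omega w/2$. □

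**Proof of Lemma 2.** Spectral decomposition of $U_\omega\succeq0$ gives $\sum_s|\operatorname{tr}(X_sU_\omega)|\le\Lambda\operatorname{tr}U_\omega$. Sum over $\omega$ and apply the triangle inequality within each block. □

**Proof of Theorem 1.** Under $\pi$, the $Z_s$ are independent and centered. Hence $\mathbb E[A_\omega\mid\omega_s=k]=H_k^s$, and the affine parts can be matched as in Lemma 1.

Put $q(H)=(bI-H)(H-aI)=\Delta^2I/4-(H-cI)^2$, which is positive semidefinite at every child Hessian. We claim that

$$\sqrt m\,\Delta\,(A_\omega-\mu I)=\Big(\bar H-\mu I+\sum_sZ_s\Big)^2+\sum_sq(H^s_{\omega_s})+(m-1)(\bar H-cI)^2.\tag{6}$$

To check this, write $Y=\bar H-cI$, $\Sigma=\sum_sZ_s$ and $r=\sqrt m\Delta/2=c-\mu$. The first two terms on the right expand as

$$r^2I+2r(Y+\Sigma)+Y^2+Y\Sigma+\Sigma Y+\Sigma^2,\qquad r^2I-mY^2-Y\Sigma-\Sigma Y-\sum_sZ_s^2.$$

Adding them and $(m-1)Y^2$ leaves $2r(rI+Y+\Sigma)+\sum_{s\ne t}Z_sZ_t$, which is the left side. Every term on the right of (6) is positive semidefinite, proving (3).

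For sharpness it suffices to take $d=2^{m-1}$, since pools restrict to subspaces. Let $\sigma_z=\operatorname{diag}(1,-1)$ and $\sigma_x=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, and set

$$X_s=\sigma_z^{\otimes(s-1)}\otimes\sigma_x\otimes I_2^{\otimes(m-1-s)}\quad(s<m),\qquad X_m=\sigma_z^{\otimes(m-1)}.\tag{7}$$

These are symmetric, traceless, anticommuting involutions. Every signed sum squares to $mI$, so Lemma 2 applies with $\Lambda=\sqrt m$.

Use equal-mass children with Hessians $cI\pm\Delta X_s/2$. If they are realized by atoms of curvature at least $\mu'$, subtract $\mu'\|w\|^2/2$ from every loss. Inequality (4) gives $m\Delta d/2\le\sqrt m(c-\mu')d$, so $\mu'\le\mu$. Finally, $\mu\ge0$ is equivalent to $b/a\le\kappa_m$. □

## B Gaussian features and the dimension threshold

### B.1 Two Gaussian inequalities

We use two published facts. First, a polynomial $Q$ of degree at most two in Gaussian variables satisfies $(\mathbb EQ^2)^{1/2}\le C_0\mathbb E|Q|$ for an absolute constant $C_0$ (Janson, 1997, Chapter 5). Second, for independent standard Gaussian vectors $\zeta,\zeta'\in\mathbb R^n$ and a smooth Lipschitz map $T:\mathbb R^n\to\mathbb R^n$, the Maurey–Pisier inequality (Pisier, 1986, Theorem 2.2) states that

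$$\mathbb E\|T(\zeta)-\mathbb ET(\zeta)\|\le\frac\pi2\,\mathbb E\|DT(\zeta)\zeta'\|.\tag{8}$$

**Lemma 3.** *If $t_1,\dots,t_n\in\mathbb R$ and $b_1,\dots,b_n\in\mathbb R^n$ each sum to zero, then*

$$\mathbb E\max_i(t_i+\langle b_i,\zeta\rangle)\ge\sqrt{2/\pi}\;\frac1n\sum_i\|b_i\|.$$

*Proof.* By continuity, assume the $b_i$ are distinct. The left side is at least $\max_it_i$, so it attains a minimum over $\sum_it_i=0$. It suffices to treat that minimizer. The partial derivative in $t_i$ is the probability that index $i$ attains the maximum, so these probabilities all equal $1/n$.

Let $T(\zeta)$ be the maximizing vector $b_i$. It is uniform on $\{b_i\}$ and centered, and the expected maximum equals $\mathbb E\langle T,\zeta\rangle$.

Let $T_\beta$ be the gradient of $\beta^{-1}\log\sum_i\exp(\beta(t_i+\langle b_i,\zeta\rangle))$. Its derivative is positive semidefinite. For $M\succeq0$, the triangle inequality in an eigenbasis gives $\mathbb E\|M\zeta'\|\le\sqrt{2/\pi}\operatorname{tr}M$. By (8) and Gaussian integration by parts,

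$$\mathbb E\|T_\beta-\mathbb ET_\beta\|\le\sqrt{\pi/2}\;\mathbb E\operatorname{tr}DT_\beta=\sqrt{\pi/2}\;\mathbb E\langle T_\beta,\zeta\rangle.$$

The maps $T_\beta$ are uniformly bounded and converge to $T$ almost everywhere as $\beta\to\infty$. Dominated convergence completes the proof. □

Let $g$ be standard Gaussian in $\mathbb R^d$, and let $\|\cdot\|_1$ denote the trace norm. For $n\ge2$, define $\theta_{n,d}$ as the least constant such that

$$\frac1n\sum_{i=1}^n\|B_i\|_1\le\theta_{n,d}\;\mathbb E\max_ig^\top B_ig\tag{9}$$

for all symmetric $B_i$ summing to zero.

**Lemma 4.** *For fixed $n$, $\limsup_{d\to\infty}\theta_{n,d}/\sqrt d\le\sqrt\pi/2$.*

*Proof.* The forms $Q_i=g^\top B_ig$ sum to zero, so $|Q_i|\le(n-1)\max_jQ_j$. In particular, the expected maximum is positive for a nonzero tuple. Take any sequence of tuples with $d\to\infty$ and expected maximum one. Moment comparison bounds

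$$\mathbb EQ_i^2=(\operatorname{tr}B_i)^2+2\|B_i\|_F^2$$

independently of $d$.

Let $V$ be the span of the eigenvectors of all $B_i$ whose eigenvalues exceed $d^{-1/4}$ in modulus. Then $\dim V=O(\sqrt d)$. Let $\Pi$ project onto $V^\perp$, and set $B_i'=\Pi B_i\Pi$. We have $\|B_i'\|_{\rm op}\le d^{-1/4}$. The difference $B_i-B_i'$ has rank at most $2\dim V$ and bounded Frobenius norm. Hence

$$\|B_i\|_1\le\sqrt d\,\|B_i'\|_F+O(d^{1/4}).\tag{10}$$

Conditioning on $\Pi g$ and applying Jensen's inequality gives

$$1\ge\mathbb E\max_i(\operatorname{tr}B_i+\xi_i),\qquad\xi_i=g^\top B_i'g-\operatorname{tr}B_i'.$$

Every subsequence has a further subsequence on which $\operatorname{tr}B_i\to t_i$ and $2\operatorname{tr}(B_i'B_j')\to\langle b_i,b_j\rangle$, for some $b_i\in\mathbb R^n$. Both limiting lists sum to zero.

A fixed linear combination of the $\xi_i$ has the law of $\sum_l\lambda_l(g_l^2-1)$, with $\max_l|\lambda_l|\to0$ and $\sum_l\lambda_l^2$ convergent. The Lindeberg and Cramér–Wold theorems give $(\xi_i)\Rightarrow(\langle b_i,\zeta\rangle)$. Bounded second moments allow passage to the limit in the expected maximum.

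Lemma 3 now gives $n^{-1}\sum_i\|b_i\|\le\sqrt{\pi/2}$. Since $\|B_i'\|_F\to\|b_i\|/\sqrt2$, inequality (10) proves the claim. □

### B.2 Proof of Theorem 2

**Existence.** Change variables so that all spectra lie in $[1,\kappa]$. Fix $n\ge2$ and suppose

$$\kappa-1\le\frac{2(n-1)}{n\,\theta_{n,d}}.\tag{11}$$

Consider one decomposition and a tuple $\mathbf k=(k_1,\dots,k_n)$ of its children, allowing repetition. Put

$$\widehat H=\frac1n\sum_iH_{k_i},\qquad T_i=\frac1nI+\frac{H_{k_i}-\widehat H}{n-1}.$$

We claim that $T_i=\mathbb E[\phi^{\mathbf k}_i(g)gg^\top]$ for some measurable functions $\phi^{\mathbf k}_i\ge0$ summing to one.

The tuples representable in this way form a convex set, which is compact by weak-star compactness. Its support function is $\mathbb E\max_ig^\top B_ig$. Every such tuple sums to $I$, as does $(T_i)$. It therefore suffices to test symmetric $B_i$ with $\sum_iB_i=0$. For these, (9) and (11) give

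$$\sum_i\operatorname{tr}(B_iT_i)=\frac1{n-1}\sum_i\operatorname{tr}\Big[B_i\Big(H_{k_i}-\frac{\kappa+1}2I\Big)\Big]\le\frac{\kappa-1}{2(n-1)}\sum_i\|B_i\|_1\le\mathbb E\max_ig^\top B_ig.$$

The claim follows by separation.

Now draw the $k_i$ independently with law $p$, and define $\psi_k(g)=\mathbb E_{\mathbf k}\sum_i\mathbf 1\{k_i=k\}\phi_i^{\mathbf k}(g)$. These functions are nonnegative and sum to one. Since $\mathbb E[T_i\mid k_i=k]=(I+H_k-\bar H)/n$,

$$\mathbb E[\psi_k(g)gg^\top]=p_k(I+H_k-\bar H).$$

Do this for each decomposition, and set

$$U_\omega=\pi_\omega(\bar H-I)+\mathbb E\Big[gg^\top\prod_s\psi^s_{\omega_s}(g)\Big]\succeq0.$$

Its block sums are $p^s_kH^s_k$, so Lemma 1 supplies a finite pool. By Lemma 4, the threshold is at least $1+(4(1-1/n)-o(1))/\sqrt{\pi d}$ for every fixed $n$.

**Nonexistence.** Let $J$ be diagonal with entries $\pm1$ and $|\operatorname{tr}J|\le1$. Let the $X_s$ be independent uniformly random orthogonal conjugates of $J$. The functions $v\mapsto|v^\top X_sv|$ are uniformly Lipschitz on the unit sphere. The law of large numbers on finite nets gives, almost surely as $m\to\infty$,

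$$\max_{\|v\|=1}\frac1m\sum_s|v^\top X_sv|\longrightarrow\lambda_d:=\frac{\mathbb E|g^\top Jg|}d.$$

The central limit theorem, with bounded second moments, gives $\lambda_d=(2+o(1))/\sqrt{\pi d}$.

For equal-mass children $I\pm rX_s$, the left side of (4) is at least $mrd$ and the right side is $\Lambda d$. If $\lambda_d<r<1$, the inequality fails for large $m$. The threshold is thus at most $(1+\lambda_d)/(1-\lambda_d)$, which matches the lower bound. □

## C Smooth losses

Throughout, put $\bar\kappa=\kappa-(\kappa-1)/K$. Condition (5) is equivalent to $\bar\kappa\le m/(m-1)$.

### C.1 Existence in Theorem 3

Any two children satisfy $\nabla^2F_l\preceq\kappa\nabla^2F_k$. Therefore $\nabla^2\bar F\preceq[\kappa-(\kappa-1)p_k^s]\nabla^2F^s_k$. With $\chi(p)=p/[\kappa-(\kappa-1)p]$, the function $p^s_kF^s_k-\chi(p^s_k)\bar F$ is convex.

The function $\chi$ is convex on $[0,1]$ and vanishes at zero. Padding the masses with zeros and applying Jensen's inequality yields

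$$\nu_s:=\sum_k\chi(p^s_k)\ge K\chi(1/K)=1/\bar\kappa\ge1-1/m.$$

Set $r^s_k=\chi(p^s_k)/\nu_s$ and $G^s_k=p^s_kF^s_k-(1-1/m)r^s_k\bar F$. Each $G^s_k$ is convex, and $\sum_kG^s_k=\bar F/m$. The convex functions

$$u_\omega=\sum_sG^s_{\omega_s}\prod_{t\ne s}r^t_{\omega_t}$$

have block sums $G^s_k+(m-1)r^s_k\bar F/m=p^s_kF^s_k$. □

### C.2 Proof of Proposition 1

Up to linear isomorphism, $\mathcal C=\{v\ge0:Rv=0\}$. Write $R=R_+-R_-$ with entrywise nonnegative parts, and set

$$M=\begin{pmatrix}I\\R_+\end{pmatrix},\qquad M'=\begin{pmatrix}I\\R_-\end{pmatrix}.$$

For nonnegative vectors, $Mv=M'v'$ holds exactly when $v=v'\in\mathcal C$. We represent the two sides of this equation on two half-planes.

**One column.** Let $(z_h)$ be a column of $M$ or $M'$, with rows numbered $h=1,2,\dots$ and support $h_1<\dots<h_n$. On $x\ge0$, define

$$\tau=\max_{0\le i\le n}L_i,\qquad L_i(x,y)=\sum_{l\le i}z_{h_l}(y-h_l)-\nu_ix,$$

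where $\nu_0=\nu_n=0$ and the other $\nu_i$ are positive. Then $\tau$ vanishes near the origin, and

$$\tau(0,y)=\sum_hz_h(y-h)_+.\tag{12}$$

The $y$-slopes of the $L_i$ are distinct. On $x=0$, the functions $L_i$ and $L_j$, $i<j$, agree at a weighted mean of $h_{i+1},\dots,h_j$. Thus no three agree there, and no three agree along a whole line.

Four can agree at a point only if the $4\times4$ determinant of their coefficients, augmented by a column of ones, vanishes. This determinant is affine in the $\nu_i$ belonging to the second-smallest index. Its coefficient is nonzero by the preceding paragraph. We may therefore choose the $\nu_i$ so that no four agree anywhere.

The corner set $\Gamma$ of $\tau$ in $x>0$ is now a finite graph with no vertical edges. Three pairwise nonparallel edges meet at each vertex. The gradient jumps around a vertex sum to zero, so these edges do not all point left. For large $x$, only $L_0$ and $L_n$ can attain the maximum. Every path followed to the right therefore reaches the same ray, and $\Gamma$ is connected.

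**General position.** Replace $\tau(x,y)$ by $\tau(x,y+\sigma x)$. This preserves (12) and the graph properties. For large $\sigma$, the new function is nondecreasing in $x$. The shear subtracts $\sigma$ from every edge slope and moves $(x,y)$ to $(x,y-\sigma x)$.

Treat the columns of $M$ one at a time. For all but finitely many $\sigma$, the new graph has no edge parallel to an earlier edge, has no vertex on an earlier edge, and avoids all earlier vertices and crossings. Choose a large such $\sigma$. We obtain functions $\tau_j$ whose graphs meet only in transverse crossings of two edges. Construct $\tau_j'$ from $M'$ in the same way.

**The encoding.** For $v\in\mathcal C$, put

$$f_v(x,y)=\begin{cases}\sum_jv_j\tau_j(-x,y),&x\le0,\\[2pt]\sum_jv_j\tau'_j(x,y),&x\ge0.\end{cases}$$

The two formulas agree on the axis, by (12) and $Mv=M'v$. Each is convex on its half-plane. Also $f_v(x,y)\ge f_v(0,y)$. Along a line crossing the axis, $f_v$ therefore dominates a convex function and touches it at the crossing. Its left derivative there is at most its right derivative, so $f_v$ is convex. The gradient jumps across the graphs recover $v$, which proves injectivity.

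**Convex summands.** Suppose $u$ and $f_v-u$ are convex. Then $u$ is affine on each convex set where $f_v$ is affine. On $x>0$, it is thus piecewise linear, with corners contained in the graphs $\Gamma_j'$ of the $\tau_j'$.

Cut the edges at crossings. Across each piece of $\Gamma_j'$, the gradient jump of $u$ is a nonnegative multiple of the jump of $\tau_j'$. Jumps around any point sum to zero. At a crossing, the two normal directions are independent, so each edge has the same multiple on both sides. At a vertex, the three jumps satisfy only one linear relation up to scale, so their multiples agree. By connectedness, one multiple $v_j''\ge0$ applies to all of $\Gamma_j'$.

It follows that $u-\sum_jv_j''\tau_j'$ is affine on the right half-plane. The left half-plane similarly gives coefficients $v'\ge0$. Comparing the slope jumps of $u(0,\cdot)$ yields $Mv'=M'v''$, so $v'=v''\in\mathcal C$. Finally, $u-f_{v'}$ is affine on each half-plane and on a neighborhood of the origin. It is therefore affine everywhere. □

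### C.3 Nonexistence in Theorem 3

Suppose $\bar\kappa>m/(m-1)$. Apply Proposition 1 to

$$\mathcal C=\Big\{(\alpha,\beta)\in\mathbb R_{\ge0}^{m\times K}\times\mathbb R_{\ge0}:\ \sum_s\alpha_{s,\omega_s}\ge\beta\ \text{ for all }\omega\in[K]^m\Big\}.$$

Define $e^s_k\in\mathcal C$ by

$$\alpha_{s,l}=\mathbf 1\{l=k\},\qquad\alpha_{t,l}=1/K\quad(t\ne s),\qquad\beta=(m-1)/K.$$

The sum $e=\sum_ke_k^s$ does not depend on $s$: it has $\alpha\equiv1$ and $\beta=m-1$. Set

$$v^s_k=\kappa e-(\kappa-1)e^s_k.$$

Both $v_k^s-e$ and $\kappa e-v_k^s$ lie in $\mathcal C$. Moreover, $\alpha_{s,k}(v_k^s)=1$ and $K^{-1}\sum_kv^s_k=\bar\kappa e$. The functions $f_{v_k^s}$ thus form an equal-mass family with objective $f_{\bar\kappa e}$.

Suppose this family has a pool, with array $u_\omega$. Each $u_\omega$ is a convex summand of $f_{\bar\kappa e}$, so it equals $f_{v_\omega}$ up to an affine function, for some $v_\omega\in\mathcal C$. Injectivity gives $\sum_{\omega:\,\omega_s=k}v_\omega=v_k^s/K$. Applying the inequality indexed by $\omega$ to $v_\omega$, we obtain

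$$m=\frac1K\sum_{s,k}\alpha_{s,k}(v^s_k)=\sum_\omega\sum_s\alpha_{s,\omega_s}(v_\omega)\ge\sum_\omega\beta(v_\omega)=\bar\kappa(m-1),$$

a contradiction.

**Smoothing.** Let $\rho_\epsilon$ be a smooth probability density supported in the disk of radius $\epsilon$. Put

$$F^s_{k,\epsilon}=\rho_\epsilon*f_{v^s_k}+\epsilon\|w\|^2,\qquad\Phi_\epsilon=\rho_\epsilon*f_e+\epsilon\|w\|^2.$$

These children have a common objective $\bar F_\epsilon$ and are $\kappa$-conditioned relative to $\Phi_\epsilon$. They are smooth and strongly convex, with bounded Hessians. For small $\epsilon$, their values and gradients vanish at zero.

Suppose they have pools along a sequence $\epsilon\to0$, and take arrays satisfying (2) exactly. Subtract from each $u_\omega$ a supporting affine function at zero. Within any block, these affine functions sum to a support of $F^s_{k,\epsilon}/K$ at zero, which must vanish. Thus (2) remains exact and $0\le u_\omega\le\bar F_\epsilon$.

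Locally uniformly bounded convex functions have locally uniformly convergent subsequences. A limit would give a pool for the piecewise linear family, which is impossible. Hence all sufficiently small $\epsilon$ give counterexamples.

For $d>2$, use the same formulas with $f_v$ depending on the first two coordinates. Any pool would restrict to a planar one. □

### C.4 Proof of Proposition 2

Again it suffices to work with $w=(x,y)$. Choose $1<c<2$ with $(c+1)/(c-1)<\kappa$. By smoothing a square wave and integrating twice, choose a smooth periodic $\psi$ with $|\psi''|\le1$ and mean value of $|\psi''|$ greater than $c/2$. Set

$$F^1_\pm=\tfrac c2\|w\|^2\pm\psi(y),\qquad F^2_\pm=\tfrac c2\|w\|^2\pm\cos(x/L)\,\psi(y).$$

All Hessian eigenvalues are within $1+O(1/L)$ of $c$. For large $L$ they lie in an interval of the required form.

Suppose an exact array exists, and put $v=u_{++}+u_{--}$. Both $v$ and $c\|w\|^2/2-v$ are convex, so $v$ has a $c$-Lipschitz gradient. The block equations give

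$$u_{++}-u_{--}=\tfrac12(1+\cos(x/L))\psi,\qquad u_{+-}-u_{-+}=\tfrac12(1-\cos(x/L))\psi.$$

On $x=0$, both $v\pm\psi$ are convex, so $\partial_{yy}v\ge|\psi''|$. On $x=\pi L$, the second identity similarly gives $\partial_{yy}v\le c-|\psi''|$. Integrating over $0\le y\le T$,

$$2\int_0^T|\psi''|-cT\le\big[\partial_yv(0,y)-\partial_yv(\pi L,y)\big]_{y=0}^{y=T}\le2\pi Lc.$$

The left side tends to infinity with $T$, a contradiction. □

## D Detecting the obstruction from update maps

### D.1 Proof of Theorem 4(i)

For one quadratic decomposition, write $f_k=F_k-\bar F$ and $Z_k=\nabla^2f_k$. The objective determines $P_1$, and direct iteration gives

$$P_2(w)=w-2\eta\nabla\bar F(w)+\eta^2\bar H\nabla\bar F(w)+\eta^2\sum_kp_kZ_k\nabla f_k(w).$$

The last sum is $Vw+v$, where $V=\sum_kp_kZ_k^2$ and $v=\sum_kp_kZ_k\nabla f_k(0)$. The vector $v$ is orthogonal to $\ker V=\bigcap_k\ker Z_k$, so $v=V^{1/2}z$ for some $z$.

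Let $f$ be a convex quadratic with gradient $V^{1/2}w+z$. Let $\xi$ equal $L$ with probability $1/(1+L^2)$, and $-1/L$ otherwise. It has mean zero and variance one. The two-child decomposition $\bar F+\xi f$ therefore has the same $P_1$ and $P_2$.

Construct $f^s$ in this way for every decomposition, and take independent copies $\xi_s$. The atoms $\bar F+\sum_s\xi_sf^s$, grouped by $\xi_s$, realize all the replacements. Their Hessians dominate $\bar H-L^{-1}\sum_s\nabla^2f^s$, which is positive definite for large $L$. □

### D.2 Proof of Theorem 4(ii)

We first find a matrix polynomial that recognizes a given pair of children and has all its coefficients on one side.

**Lemma 5.** *Let $X\ne\pm I$ be a symmetric involution. For an open dense set of symmetric matrices $C$, the only symmetric zeros of*

$$R(H)=H^2-H(C+XCX)+CXCX-I$$

*are $H=C\pm X$.*

*Proof.* Put $D=(C+XCX)/2$ and $N=(C-XCX)/2$. These are the block-diagonal and off-diagonal parts of $C$ for the two eigenspaces of $X$. Require that $D$ have simple spectrum. In its eigenbasis $X$ is diagonal; require also that $N_{ij}\ne0$ whenever $X_{ii}\ne X_{jj}$. Since $D$ and $N$ vary independently, these conditions are open and dense.

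With $Z=H-C$,

$$R(H)=(Z^2-I+NZ+ZN)+(DZ-ZD).$$

The first bracket is symmetric and the second is antisymmetric, so both vanish at a zero. The second forces $Z$ to be diagonal, say with entries $z_i$. The first then gives $z_i^2=1$ and $(z_i+z_j)N_{ij}=0$. Hence $z_i=-z_j$ whenever $X_{ii}\ne X_{jj}$, so $Z=\pm X$. Both choices are zeros. □

Take the matrices (7), with $d=2^{m-1}$. Since $\kappa>\kappa_m$, there is $c\in(1,\sqrt m)$ with $(c+1)/(c-1)<\kappa$. Choose $\gamma>0$ such that

$$m(d-\gamma)>\sqrt m\,(cd+\gamma).\tag{13}$$

Choose $C$ close to $cI$ and satisfying Lemma 5 for every $X_s$, with corresponding polynomials $R_s$. We can require $\operatorname{tr}C<cd+\gamma$ and $|\operatorname{tr}(X_sC)|<\gamma$, and that all matrices $C\pm X_s$ have spectra in one positive interval $[a,\kappa a]$. Our family has these Hessians, equal masses and no linear terms.

The closed set of symmetric $H$ with $|\operatorname{tr}(X_sH)|\le d-\gamma$ contains neither zero of $R_s$. Also $\|R_s(H)\|_F\to\infty$ as $\|H\|\to\infty$. Thus $\|R_s\|_F$ is bounded away from zero on that set, and some finite $L$ satisfies

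$$|\operatorname{tr}(X_sH)|\ge d-\gamma-L\|R_s(H)\|_F^2\qquad\text{for all }s\text{ and all symmetric }H.$$

By Lemma 2, every quadratic family with a common pool obeys

$$m(d-\gamma)\le\sqrt m\operatorname{tr}\bar H+L\sum_s\sum_kp^s_k\|R_s(H^s_k)\|_F^2.\tag{14}$$

For our family the double sum vanishes, so (13) shows that (14) fails strictly.

Finally, write $R_s(H)=\sum_{i=0}^2H^iQ_{s,i}$. For symmetric $H$,

$$\|R_s(H)\|_F^2=\sum_{i,j=0}^2\operatorname{tr}\big(Q_{s,i}^\top H^{i+j}Q_{s,j}\big).$$

The right side of (14) is therefore a fixed affine function of the moments $\sum_kp^s_k(H_k^s)^j$, $1\le j\le4$. With $S_0^s=I$, these moments equal

$$\eta^{-j}\sum_{E=0}^j(-1)^E\binom jES^s_E.$$

Hence (14) is an affine inequality in the first four slopes, valid for every quadratic family with a common pool. Our family violates it strictly, and so do all slopes within a sufficiently small distance $\varepsilon$. □
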